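# A short proof of the error bound for quantum neural networks based on swap test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang, Shao, Wu, Guo and Guo built a feed-forward quantum neural network from swap tests and proved that its circuit approximates the ideal output with high probability. We give a shorter proof of their theorem. Each rotation angle in their neuron is the spherical distance from the input state to a fixed vector. The triangle inequality therefore carries errors from one layer to the next, and one linear recurrence controls the whole network. The proof recovers their single-neuron and network bounds with the stated constants. It also reduces the size of each phase register from exponential to linear in the number of layers, with no other change to the circuit.

## I. Introduction

A feed-forward neural network alternates inner products with nonlinear activation functions. A quantum circuit usually realizes these operations only approximately, so one must know how the errors grow with depth.

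Several quantum models have been proposed. Ref. [1] builds neurons from repeat-until-success circuits; Ref. [2] obtains inner products by phase estimation; Refs. [3, 4] combine measured swap tests into two-layer networks. Following Ref. [2], Zhao *et al.* [5] defined a network whose inputs, weights and outputs are all quantum states. Their main result, Theorem 2 of Ref. [5], bounds the output error after $K$ layers of width at most $p$.

Their proof, the only one we know of, measures errors in the Euclidean norm. It begins with a theorem for one neuron. A three-part lemma then treats tensor products, the square-root modulus of continuity of $\arccos$, and a neuron with perturbed input. This leads to the nonlinear recurrence $\epsilon_k\le\sqrt2\,\pi p\sqrt{\epsilon_{k-1}}$, which is solved under side conditions on the $\epsilon_k$.

We observe that the square root appears only because the inner product and the $\arccos$ are estimated separately. Their composition is a distance on the unit sphere. If errors are measured in that same distance, the chain of estimates is replaced by the single inequality
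$$
\epsilon_k\le p\,(\delta+\epsilon_{k-1}),
$$
where $\delta$ is the accuracy of one swap test.

The tools are classical. Dohotaru and Høyer [6] replaced Euclidean distances by angles to simplify the exact lower bound for quantum search. We use a phase-sensitive version of their angle. Our inequality (B1) is the spherical form of a standard bound on errors in rotation gates; see Theorem II.2 of Ref. [7] for the Euclidean form. Like Ref. [5], we use the textbook tail bound for phase estimation [8–10]. It is quoted there, and we include its usual proof to keep the paper self-contained.

Sections II–IV describe the swap test, the neuron and the network of Ref. [5] in terms of angles, and Section IV states the theorems. Section V concludes. Appendix A recalls the proof of the tail bound, and Appendix B contains the new argument.

**Notation.** States are unit vectors, and global phases are kept. We write $X,Y,Z$ for the Pauli matrices, $R_Y(\gamma)=e^{-\mathbf i\gamma Y/2}$ and $R_Z(\gamma)=e^{-\mathbf i\gamma Z/2}$. For states $|x\rangle,|v\rangle\in\mathbb C^N$, let
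$$
\angle(x,v)=\arccos \operatorname{Re}\langle x|v\rangle\in[0,\pi].
$$
This is the great-circle distance on the unit sphere of $\mathbb C^N=\mathbb R^{2N}$. Hence it obeys the triangle inequality, it is at least the chord $\||x\rangle-|v\rangle\|$, and it is at most the length of any path on the sphere from $|x\rangle$ to $|v\rangle$.

## II. Swap test and the angle it estimates

As in Refs. [2, 5], "swap test" means the following instance of amplitude estimation [9]. Suppose that $|x\rangle$ and $|v\rangle$ are prepared by unitaries $U_x$ and $U_v$. Fix an integer $t\geq1$ and put $T=2^t$.

**Step 1.** Use controlled $U_x$ and $U_v$ to put a work register in the state
$$
|\phi\rangle=\tfrac1{\sqrt2}\big(|+\rangle|x\rangle-|-\rangle|v\rangle\big).
$$

**Step 2.** From this preparation circuit and its inverse, form
$$
G=(I-2|\phi\rangle\langle\phi|)(Z\otimes I).
$$

**Step 3.** Put a $t$-qubit *phase register* in the state $T^{-1/2}\sum_{j=0}^{T-1}|j\rangle$. Apply $G^j$ to the work register, controlled by $|j\rangle$. Then apply the inverse Fourier transform to the phase register.

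A value $y\in\{0,\dots,T-1\}$ of the phase register stands for the angle
$$
\tilde\gamma=\frac{2\pi}{T}\min\{y,\,T-y\}.\tag{1}
$$

**Lemma 1** (standard [8–10]). If the phase register is measured, then for every real $h>1$,
$$
\Pr\Big[\,|\tilde\gamma-\angle(x,v)|>\frac{2\pi h}{T}\Big]\le\frac1{2(h-1)}.
$$

The proof is recalled in Appendix A.

## III. The quantum neuron in terms of angles

### A. Definition of the neuron

The neuron of Ref. [5] with weight state $|w\rangle$ sends $|x\rangle$ to $f(\langle x|w\rangle)$, where
$$
f(a)=R_Z(-\tfrac\pi2)\,R_Z\big(\arccos(-\operatorname{Im}a)\big)\,R_Y\big(\arccos(-\operatorname{Re}a)\big)|0\rangle .
$$
Both variable rotation angles are distances from the input:
$$
\arccos(-\operatorname{Re}\langle x|w\rangle)=\angle(x,-w),\qquad
\arccos(-\operatorname{Im}\langle x|w\rangle)=\angle(x,\mathbf iw).\tag{2}
$$
To describe $q$ neurons at once, define for $\gamma\in\mathbb R^{2q}$
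$$
\Phi(\gamma)=\bigotimes_{j=1}^{q}R_Z(-\tfrac\pi2)\,R_Z(\gamma_{2j})\,R_Y(\gamma_{2j-1})|0\rangle .\tag{3}
$$
Then $f(\langle x|w\rangle)=\Phi\big(\angle(x,-w),\angle(x,\mathbf iw)\big)$.

### B. Realization of the neuron by a circuit

The circuit runs two swap tests, with $|v\rangle=-|w\rangle$ and $|v\rangle=\mathbf i|w\rangle$. These choices give the states $|\phi_r\rangle$ and $|\phi_i\rangle$ of Ref. [5].

The two phase registers then control the rotations $R=R_Y$ and $R=R_Z$ of a fresh qubit. The value $y$ applies $R(2\pi y/T)$ if $y<T/2$, and otherwise applies
$$
-XR(2\pi y/T)X=R\big(2\pi(T-y)/T\big).
$$
In both cases the gate is exactly $R(\tilde\gamma)$, with $\tilde\gamma$ given by (1). After a final $R_Z(-\pi/2)$, the qubit is in the state $\Phi(\tilde\gamma_1,\tilde\gamma_2)$.

## IV. The quantum neural network and its error bound

Consider $K$ layers of widths $p_1,\dots,p_K$, and let $p=\max_k p_k$. Neuron $j$ of layer $k$ has weight state $|w_j^{(k)}\rangle$. On input $|z^{(0)}\rangle$, the ideal states of the layers are
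$$
|z^{(k)}\rangle=\bigotimes_{j=1}^{p_k}f\big(\langle z^{(k-1)}|w_j^{(k)}\rangle\big).
$$
Put $|v^{(k)}_{2j-1}\rangle=-|w_j^{(k)}\rangle$ and $|v^{(k)}_{2j}\rangle=\mathbf i|w_j^{(k)}\rangle$. By (2),
$$
|z^{(k)}\rangle=\Phi(\gamma^{(k)}),\qquad
\gamma^{(k)}_l=\angle\big(z^{(k-1)},v^{(k)}_l\big),\quad l=1,\dots,2p_k.\tag{4}
$$

In the circuit (Figs. 10 and 11 of Ref. [5]), layer $k$ runs one swap test for each $|v_l^{(k)}\rangle$, on fresh registers. For $k=1$, the unitary $U_x$ prepares the input. For $k\ge2$, it consists of the rotations of Section III B, controlled by the phase registers of layer $k-1$. The phase registers of layer $K$ control the same rotations on the output qubits.

All phase registers are measured at the end, which gives angles $\tilde\gamma^{(k)}_l$. Set
$$
|\tilde z^{(0)}\rangle=|z^{(0)}\rangle,\qquad |\tilde z^{(k)}\rangle=\Phi(\tilde\gamma^{(k)}).\tag{5}
$$
The output of the circuit is $|\tilde z^{(K)}\rangle$.

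**Theorem 1.** Let $\sigma\in(0,1)$, let $m$ be a positive integer, and let $t\ge m+\log_2(1+Kp/\sigma)$. For any input state and any weight states, with probability at least $1-\sigma$,
$$
\big\||z^{(K)}\rangle-|\tilde z^{(K)}\rangle\big\|\le(p+p^2+\dots+p^K)\,\frac{\pi}{2^{m-1}} .
$$

The case $K=p=1$ gives the single-neuron bound, Theorem 1 of Ref. [5]. The general case gives their main theorem.

**Theorem 2.** Let $\epsilon,\sigma\in(0,1)$ and $t=m+\lceil\log_2(2+Kp/\sigma)\rceil$, where $m$ is any integer with
$$
m\ge\log_2\frac{\pi Kp^K}{\epsilon}+1.\tag{6}
$$
Then $\||z^{(K)}\rangle-|\tilde z^{(K)}\rangle\|\le\epsilon$ with probability at least $1-\sigma$. In particular this holds for
$$
m=\Big\lceil\log_2\Big[\Big(\frac{2\pi^2p^2}{\epsilon}\Big)^{2^{K-1}}\pi\Big]\Big\rceil+1,\tag{7}
$$
which is Theorem 2 of Ref. [5].

Both theorems are proved in Appendix B.

**Example.** The checkerboard classifier of Ref. [5] has $K=3$ and $p=8$. For $\epsilon=\sigma=0.01$, the choice (7) gives $m=71$ and $t=83$. Condition (6) is already met by $m=20$, which gives $t=32$.

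## V. Conclusions

The swap test estimates a spherical distance, and the neuron rotates a qubit by that distance. Once errors are measured in the same metric, the bound of Ref. [5] follows from a union bound and the triangle inequality. The argument also shows that
$$
t=K\log_2p+\log_2\frac{K^2p}{\epsilon\sigma}+O(1)
$$
qubits per phase register suffice. It never uses the product form of the weights, so the bound extends to the entangled weights suggested at the end of Ref. [5]. We do not claim that the factor $p^K$ is optimal.

## Appendix A. The details of Lemma 1

Let $\gamma=\angle(x,v)$. The vectors $|x\rangle-|v\rangle$ and $|x\rangle+|v\rangle$ have norms $2\sin\frac\gamma2$ and $2\cos\frac\gamma2$. Hence
$$
|\phi\rangle=\sin\tfrac\gamma2\,|0\rangle|u_0\rangle+\cos\tfrac\gamma2\,|1\rangle|u_1\rangle
$$
for some states $|u_0\rangle,|u_1\rangle$, where a state with zero coefficient is chosen arbitrarily. The plane spanned by $|0\rangle|u_0\rangle$ and $|1\rangle|u_1\rangle$ is invariant under $G$, which acts on it as
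$$
\begin{pmatrix}\cos\gamma&\sin\gamma\\-\sin\gamma&\cos\gamma\end{pmatrix}.
$$
This matrix has orthonormal eigenvectors with eigenvalues $e^{\pm\mathbf i\gamma}$. The distribution of $y$ is a mixture of the distributions for the two eigenvectors, so we may fix one sign.

For each $y$, take $s\in[-T/2,T/2)$ with $s\equiv y\mp T\gamma/(2\pi) \pmod T$. The numbers $\tilde\gamma$ and $\gamma$ are the distances of $2\pi y/T$ and $\pm\gamma$ from $2\pi\mathbb Z$, so
$$
|\tilde\gamma-\gamma|\le2\pi|s|/T.
$$
For $s\ne0$, the outcome $y$ has probability
$$
\Big|\frac1T\sum_{j=0}^{T-1}e^{-2\pi\mathbf i js/T}\Big|^2\le\frac1{T^2\sin^2(\pi s/T)}\le\frac1{4s^2}.
$$
The values of $s$ are spaced one apart. Therefore
$$
\Pr[\,|s|>h\,]\le2\sum_{j\ge0}\frac1{4(h+j)^2}\le\frac12\int_{h-1}^\infty\frac{ds}{s^2}=\frac1{2(h-1)}.\qquad\square
$$

## Appendix B. The proof of Theorems 1 and 2

*Proof of Theorem 1.* As a function of a single angle $\gamma_l$, the state (3) has the form $Ae^{-\mathbf i\gamma_lP/2}|b\rangle$, with $A$ unitary, $P$ a Pauli operator and $|b\rangle$ a state. It therefore moves on the unit sphere at speed $\frac12$. Changing the angles one at a time gives
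$$
\angle\big(\Phi(\gamma),\Phi(\tilde\gamma)\big)\le\frac12\sum_l|\tilde\gamma_l-\gamma_l|.\tag{B1}
$$

After its own swap test, a phase register serves only as a control in the computational basis. Its measurement thus commutes with all later gates, and we may compute probabilities as if the layers were measured in order. Given the outcomes of the earlier layers, each test in layer $k$ is the test of Section II with $|x\rangle=|\tilde z^{(k-1)}\rangle$.

Let $\delta=\pi/2^{m-1}$. Apply Lemma 1 with $h=2^{t-m}\ge1+Kp/\sigma$, and take a union bound over the at most $2Kp$ tests. With probability at least $1-Kp/(h-1)\ge1-\sigma$,
$$
\big|\tilde\gamma^{(k)}_l-\angle(\tilde z^{(k-1)},v^{(k)}_l)\big|\le\delta\qquad\text{for all }k,l.\tag{B2}
$$

Assume (B2), and let $\epsilon_k=\angle(z^{(k)},\tilde z^{(k)})$. By (4) and the triangle inequality, $\angle(\tilde z^{(k-1)},v_l^{(k)})$ differs from $\gamma_l^{(k)}$ by at most $\epsilon_{k-1}$. So (B1) gives
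$$
\epsilon_k\le\frac12\sum_{l=1}^{2p_k}\big|\tilde\gamma^{(k)}_l-\gamma^{(k)}_l\big|\le p\,(\delta+\epsilon_{k-1}).
$$
Since $\epsilon_0=0$, we conclude that
$$
\big\||z^{(K)}\rangle-|\tilde z^{(K)}\rangle\big\|\le\epsilon_K\le(p+p^2+\dots+p^K)\,\delta.\qquad\square
$$

*Proof of Theorem 2.* Under (6), the bound of Theorem 1 is at most $Kp^K\pi/2^{m-1}\le\epsilon$. The choice (7) satisfies (6), because $2^{K-1}\ge K$ implies
$$
\Big(\frac{2\pi^2p^2}{\epsilon}\Big)^{2^{K-1}}\ge\Big(\frac{2p}{\epsilon}\Big)^K\ge\frac{Kp^K}{\epsilon}.\qquad\square
$$
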